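# From Treewidth to Split Deliveries: Near-Optimal Safety Stock in Acyclic Supply Chain Networks with Bounded Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Guaranteed Service Model (GSM) places safety stock by having each stage quote one service time. It is NP-hard, and the exact linear program (LP) of Blaettchen et al. (2026) grows exponentially with the network's treewidth. We study the question behind the model: how little stock suffices to serve all demand within the bounds on time, when *any* nonanticipating policy may be used? We answer it within a factor of $3/2+\sqrt2<2.92$ on every acyclic network, using an explicit power-of-two policy that splits each order across several dates. We assume divisible goods, no capacity limits, shipment on the due date, and holding costs that accumulate downstream. Every bundle of end products obeys a square-root demand bound with an arbitrary monotone convex pooling rule. Unless the bounds are additive, we also require each product's mean demand to be at least 0.59 times its one-period allowance above the mean. No policy with fixed delivery schedules can guarantee a factor below 2.48. We also show that fractional solutions of the smallest LP relaxation of Blaettchen et al. are implementable, and that they can be polynomially cheaper than the exact GSM optimum, already at treewidth two.

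**Keywords:** supply chain management • safety stock • approximation algorithms • robust optimization • linear programming

## 1. Introduction

Deciding where to hold safety stock is a central problem of Operations Management. The Guaranteed Service Model (GSM; Simpson 1958, Graves and Willems 2000) approaches it with one goal and one restriction. The goal is to serve on time all demand that respects given bounds. The restriction is that each stage delivers every order in full after a fixed service time. Optimizing these service times is NP-hard (Lesnaia et al. 2005).

Three lines of research bear on this problem. The first accepts the restriction and improves the optimization. It has moved from trees (Graves and Willems 2000) to general networks (Humair and Willems 2011). Most recently, Blaettchen et al. (2026) gave an exact LP of size $O(nM^{2\omega+2})$ for $n$ stages, maximum replenishment time $M$, and treewidth $\omega$. They also proposed a hierarchy of relaxations, to be climbed when the smallest one returns a fractional solution. These methods do not bound the cost of the restriction itself, which Graves and Willems (2000) examined numerically on serial lines.

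The second line uses robust optimization, usually with affine policies (Ben-Tal et al. 2004, Bandi et al. 2019). Such policies are optimal in certain one-dimensional problems (Bertsimas et al. 2010), but can lose polynomial factors in general adaptive problems (Bertsimas and Goyal 2012).

The third line proves constant-factor guarantees against all policies. Roundy (1986) does so on general acyclic networks with deterministic demand. Guarantees under random demand are known for serial and assembly systems (Levi et al. 2017) and for one warehouse with many retailers (Hu 2026).

We keep the GSM's goal, drop its restriction, and obtain a counterpart of Roundy's theorem for safety stock. Our contributions are as follows.

- We show that every fractional solution of the smallest relaxation of Blaettchen et al. (2026) describes a deterministic policy with split deliveries (Section 3). On networks of treewidth two, the exact GSM optimum can cost $\Omega(M^{1/4})$ times as much as such a policy.
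- We give an explicit policy whose cost is within $3/2+\sqrt2$ of the best nonanticipating policy (Section 4). The result needs holding costs that accumulate downstream, and either additive demand bounds or moderate variability (Assumptions 1 and 2). The factor does not depend on the network's size, depth, treewidth, or lead times.
- We prove that fixed delivery schedules cannot guarantee less than 2.48, and we extend the guarantee, with other constants, to negative correlations and other power-law bounds (Section 5).
- We show how to compute the policy in time polynomial in $n$ and $M$, and give a better guarantee for shallow networks that serve customers immediately (Section 6).

Section 2 sets up the model. Full proofs are in the appendices.

## 2. The Guaranteed Service Problem

### 2.1. Network and Demand Bounds

Let $G=(V,E)$ be a directed acyclic graph with $n$ stages. Its sinks $L$ are the demand nodes. Stage $j$ has an integer processing time $T_j\ge0$ and a holding cost $h_j\ge0$. One unit at $j$ requires $\phi_{ij}>0$ units from each supplier $i$. An order placed at $\ell\in L$ is shipped exactly $d_\ell\ge0$ periods later, where $d_\ell$ is an integer. Goods are divisible and capacity is unlimited.

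For a directed path $Q$, possibly a single node, let $T(Q)$ be the sum of its processing times and $\phi_Q$ the product of its arc multipliers. Let $M$ be the largest of $1$, all $T(Q)$, and all $d_\ell$. Write $\mathcal P_j$ for the set of paths from $j$ to a demand node. If $P\in\mathcal P_j$ ends at $\ell(P)$, put
$$r_P=T(P)-d_{\ell(P)}.$$
Let $A_{ij}$ be the sum of $\phi_Q$ over all paths from $i$ to $j$, and let $A_j=(A_{j\ell})_{\ell\in L}$.

We write cumulative demand as $D(t)=\mu t+X(t)\in\mathbb R^L$ for $t\in\mathbb Z$, where $\mu>0$ and $X(t)=0$ for $t\le0$. A demand path is *admissible* if $D$ is nondecreasing and
$$b\cdot\big(X(t)-X(t-\tau)\big)\le\sigma(b)\sqrt\tau\qquad\text{for all }b\in\mathbb R^L_+,\ t\in\mathbb Z,\ \tau\ge1.\tag{1}$$
It is *centered* if $X(t)/t\to0$, so that its long-run mean is $\mu$.

The *pooling function* $\sigma:\mathbb R_+^L\to\mathbb R_+$ is convex, positively homogeneous, and nondecreasing. It includes the safety factor. Put $\sigma_\ell=\sigma(e_\ell)$, where $e_\ell$ is a unit vector. Examples are:

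- the *additive* bound $\sum_\ell\sigma_\ell b_\ell$;
- the pooled bounds $\big(\sum_\ell(\sigma_\ell b_\ell)^p\big)^{1/p}$ for $p\ge1$;
- the bound $k\sqrt{b^\top\Sigma b}$ for a covariance matrix $\Sigma$ with nonnegative entries.

The GSM uses (1) for the bundles $b=A_j$. We impose it for every bundle of end products. For additive bounds the two requirements coincide.

### 2.2. Inventory Dynamics

A *policy* $U$ specifies the cumulative quantity $U_j(t)$ started at stage $j$ by time $t$. This quantity is nondecreasing in $t$ and depends only on demand up to $t$. The policy chooses its initial stock and pipeline through the values for $t\le0$. On-hand inventory is
$$I_j(t)=U_j(t-T_j)-\begin{cases}\sum_{(j,m)\in E}\phi_{jm}U_m(t),&j\notin L,\\ D_j(t-d_j),&j\in L.\end{cases}\tag{2}$$
The policy is *safe* if $I_j(t)\ge0$ for all $j$, all $t\ge1$, and all admissible paths. Define
$$J(U,D)=\limsup_{H\to\infty}\frac1H\sum_{t=1}^H\sum_{j}h_jI_j(t),\qquad \mathrm{OPT}=\inf_{U\text{ safe}}\ \sup_D J(U,D),$$
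where the supremum is over centered admissible paths. As in the GSM, pipeline stock is not charged. The benchmark allows centralized control, nonlinear rationing, and diverting material from one customer to another.

**Assumption 1.** The value added $v_j=h_j-\sum_{(i,j)\in E}\phi_{ij}h_i$ is nonnegative at every stage.

This holds whenever holding costs are proportional to cumulative product cost. Unrolling the definition gives
$$h_j=\sum_i v_iA_{ij}.\tag{3}$$

**Assumption 2.** Either $\sigma$ is additive, or $\mu_\ell\ge(2-\sqrt2)\,\sigma_\ell$ for every $\ell\in L$.

With a safety factor of 1.645, the second condition allows coefficients of variation up to 1.03.

### 2.3. The GSM and Its Pairwise LP

The GSM chooses nonnegative integer outbound and inbound service times $S_j$ and $SI_j$ to minimize
$$\sum_j h_j\,\sigma(A_j)\sqrt{SI_j+T_j-S_j}.\tag{4}$$
The constraints are $S_j\le SI_j+T_j$ at each stage, $S_i\le SI_j$ on each arc, and $S_\ell\le d_\ell$ at each demand node.

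We call LP (4) of Blaettchen et al. (2026) the *pairwise LP*. For each stage it has a probability vector $r^j_{kk'}$ on the allowed values $(S_j,SI_j)=(k,k')$. For each arc it has a probability vector $q^{ij}_{kk'}$ on the allowed values $(S_i,SI_j)=(k,k')$. Each service time is at most the stage's maximum replenishment time, and all vectors that contain a service time give it the same marginal. The objective is the $r$-weighted average of the terms of (4).

## 3. Implementing the Pairwise LP via Split Deliveries

We read $r^j_{kk'}$ as a share of volume. Stage $j$ starts this share of each order after $k'$ periods and makes it available after $k$ periods.

The GSM objective does not charge *waiting stock*, meaning material made available before its recipient needs it. Our cost $J$ does, so the next theorem keeps the two kinds of stock separate.

**Theorem 1.**

*(a) On any acyclic network, every feasible solution of the pairwise LP defines a safe policy whose inventory is a sum of safety stock and waiting stock. On every centered admissible path, the average cost of the safety stock equals the LP objective. There is no waiting stock if each $q^{ij}$ is supported on $k=k'$ and each $r^\ell$, $\ell\in L$, is supported on $k=d_\ell$.*

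*(b) For every integer $g\ge2$, there is a single-product network of treewidth two, with $M=g^2+g$ and satisfying Assumptions 1 and 2, on which the GSM optimum is at least $g/2$, while an LP solution without waiting stock costs at most $3\sqrt g$.*

**Remark 1.** Fractional points of such relaxations are known to correspond to integral solutions on graph covers (Vontobel and Koetter 2005). Part (a) observes that a supply chain with divisible goods can realize them physically. Related extensions of the GSM allow customer-specific service times (Grahl et al. 2016) or fixed splits between suppliers (Klosterhalfen et al. 2014).

The proof is in Appendix A. The idea is that the marginal constraints make each supplier's delivery schedule at least as early as its customer's production schedule.

For an illustration, take the diamond in Section 4.1 of Blaettchen et al. (2026). Its fractional solution costs $2+\sqrt2/2$ and has no waiting stock. It is therefore a safe policy, and it is cheaper than the GSM optimum of $2\sqrt2$. Climbing the hierarchy discards it.

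## 4. Approximating the Optimal Policy on an Acyclic Network

The pairwise LP splits the demand for all end products in the same proportions. Section 4.1 lets the proportions depend on the product, Section 4.2 makes an explicit choice, and Section 4.3 compares that choice with all policies.

### 4.1. A Convex Program for Split Deliveries

Consider policies of the form
$$U_j(t)=\beta_j+\sum_{u}a_{ju}\cdot D(t-u),\qquad a_{ju}\in\mathbb R^L_+,\quad\sum_ua_{ju}=A_j,\tag{5}$$
with finitely many lags $u\ge0$. We call these *fixed-schedule policies*.

Let the symbol $w$ denote a delay of one period, and put $a_j(w)=\sum_ua_{ju}w^u$. The outflow of stage $j$ is described by $o_j(w)=\sum_m\phi_{jm}a_m(w)$ for $j\notin L$, and by $o_j(w)=w^{d_j}e_j$ for $j\in L$. The *split-delivery program* is
$$\begin{aligned}\mathrm{SD}=\min\ &\sum_jh_j\sum_{u,s}\sqrt s\,\sigma(z_{jus})\\ \text{s.t. }\ &o_j(w)-w^{T_j}a_j(w)=\sum_{u,s}z_{jus}\,(w^u-w^{u+s}),\quad j\in V,\\ &a_{ju},\,z_{jus}\in\mathbb R_+^L,\qquad 0\le u\le2M,\quad 1\le s\le2M.\end{aligned}\tag{6}$$
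Equating coefficients makes the constraints linear, and setting $w=1$ gives $\sum_ua_{ju}=A_j$. The variable $z_{jus}$ is a bundle that leaves stage $j$ after $u$ periods and is replaced $s$ periods later. It is charged the usual safety stock for a net replenishment time of $s$.

**Proposition 1.** *Every feasible solution of (6) defines a safe fixed-schedule policy. On every centered admissible path, its cost $J$ equals the objective value.*

### 4.2. Introducing Power-of-Two Schedules

Let $N$ be the least power of two with $N\ge M$, and let $\mathcal S=\{1,2,4,\dots,N\}$. Set
$$c_s=\frac1{2s}\quad(s\in\mathcal S,\ s<N),\qquad c_N=\frac1N.$$
Material that will follow path $P$ is started according to the schedule $\pi_{r_P}$, where
$$\pi_r(w)=\begin{cases}w^{-r},&r\le0,\\[2pt] \displaystyle\sum_{s\in\mathcal S}c_s\sum_{\substack{0\le u<s\\ s\le r+u<2s}}w^u,&1\le r\le N.\end{cases}\tag{7}$$
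If $r\le0$, there is time to make to order, and production starts just in time. Otherwise replenishment is spread over several periods.

For example, if $N=4$, then
$$\pi_1=\tfrac12+\tfrac14w+\tfrac14w^3,\qquad \pi_2=\tfrac14(1+w+w^2+w^3).$$
A one-period stage that ships according to $\pi_1$ and starts according to $\pi_2$ is exposed to
$$\pi_1-w\pi_2=\tfrac14(1-w^2)+\tfrac14(1-w^4).$$
It must cover a quarter of the demand over two periods and a quarter over four.

In general, for $0\le u<T_j$ and $s\in\mathcal S$, define the bundle
$$b_{jus}=\sum_{\substack{P\in\mathcal P_j\\ 0\le r_P-T_j+u<s}}\phi_P\,e_{\ell(P)}.\tag{8}$$
Consider a point in the process $u$ periods before the output of stage $j$. The bundle collects the customers whose lead time from that point, net of the promised service time, lies in $[0,s)$. Finally, let
$$F_j=\sum_{u=0}^{T_j-1}\sum_{s\in\mathcal S}c_s\sqrt s\,\sigma(b_{jus}),\qquad F=\sum_jh_jF_j.\tag{9}$$

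### 4.3. A Guarantee Against All Policies

Let $C=3/2+\sqrt2$. Put $\Gamma=C$ if $\sigma$ is additive, and otherwise put
$$\Gamma=\max\Big\{C,\ \big(1+\tfrac1{\sqrt2}\big)\max_{\ell\in L}\frac{\sigma_\ell}{\mu_\ell}\Big\}.\tag{10}$$
Since $(1+1/\sqrt2)/C=2-\sqrt2$, Assumption 2 gives $\Gamma=C$. We can now state the main result.

**Theorem 2.** *Let $G$ be any acyclic network satisfying Assumption 1.*

*(a) The schedules (7) define a safe policy that holds average stock $F_j$ at stage $j$ on every centered admissible path.*

*(b) We have*
$$\mathrm{OPT}\le\mathrm{SD}\le F\le\Gamma\cdot\mathrm{OPT}.$$
*In particular, under Assumption 2 the policy costs at most $(3/2+\sqrt2)\,\mathrm{OPT}$.*

*(c) Let $\mu t+X(t)$ be admissible, let $0\le\lambda<1$, and let $D(t)=\mu t+\lambda X(t)$. Every safe policy $U$ satisfies $J(U,D)\ge(1-\lambda)F/\Gamma$.*

**Remark 2.** Part (c) shows that the guarantee does not depend on measuring cost in the worst case. If realized demand is centered and uses at most a fraction $\lambda$ of its allowed deviation, our policy is within $\Gamma/(1-\lambda)$ of every safe policy on that same path.

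We sketch the proof, which is given in Appendices B and C. Part (a) follows from a telescoping identity for the schedules.

The difficulty is the lower bound. Each term of (9) has its own worst-case demand, and these demands cannot all occur together. An adaptive policy might therefore use one unit of stock to cover many terms.

To limit this reuse, we follow material downstream and let demand depend on the route it has taken so far. When the material is $u$ periods from the output of stage $j$, customers advance some of their orders by $s$ periods, for each $s\in\mathcal S$. The advanced orders have the product mix that is worst for $b_{jus}$.

Two facts complete the argument. First, routes with a common beginning see the same demand until they separate, so the policy must provide for all of them. Second, each advance is repaid after $s$ periods, which frees the demand allowance for use further downstream. The advances that count against any one time interval form two geometric series. Their sum gives the constant $C$.

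## 5. Theoretical Scope of the Approach

### 5.1. Limits on Improving the Constant

The constant in Theorem 2 is within 18% of the best possible for fixed schedules.

**Proposition 2.** *Let $\kappa=\min_{\rho>1}2\sqrt{\rho-1}/\ln\rho\approx2.485$. For every $\varepsilon>0$, there is a serial network satisfying Assumptions 1 and 2 on which every safe fixed-schedule policy costs at least $(\kappa-\varepsilon)\,\mathrm{OPT}$.*

This bound covers all GSM policies, all policies from the pairwise LP, and all solutions of (6). Hence, under our assumptions, the worst-case ratio $\mathrm{SD}/\mathrm{OPT}$ lies between 2.48 and 2.92. By Theorem 1(b), the corresponding ratio for the GSM is unbounded.

### 5.2. Applying the Approach to Other Demand Bounds

The same schedules work beyond monotone pooling and square roots.

**Proposition 3.** *Suppose Assumption 1 holds.*

*(a) Let $\sigma$ be the restriction of any seminorm on $\mathbb R^L$, such as $k\sqrt{b^\top\Sigma b}$ for an arbitrary covariance matrix. If $\mu_\ell\ge(2-\sqrt2)\sigma_\ell$ for all $\ell$, then Theorem 2 holds with factor $2C=3+2\sqrt2$.*

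*(b) Let $\sigma$ be as in Section 2.1, and replace the square roots in (1), (6), and (9) by the power $\alpha\in(0,1)$. If $\mu_\ell\ge\sigma_\ell$ for all $\ell$, then Theorem 2 holds with factor*
$$C_\alpha=\frac12\Big(\frac1{1-2^{-\alpha}}+\frac1{2^{1-\alpha}-1}\Big).$$

Both propositions are proved in Appendix D.

### 5.3. Comparison with Previous Approaches

Table 1 summarizes the closest results. We know of no earlier guarantee against all policies for bounded demand that is independent of the acyclic network.

**Table 1.** Guarantees for multi-echelon inventory problems

| Paper | Networks | Demand | Benchmark | Guarantee |
|---|---|---|---|---|
| Graves and Willems (2000) | Trees | Bounded | Best service times | Exact |
| Blaettchen et al. (2026) | Acyclic | Bounded | Best service times | Exact, exponential in treewidth |
| Roundy (1986) | Acyclic | Deterministic | All policies | About 1.02 |
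| Levi et al. (2017) | Serial, assembly | Random | All policies | Constant |
| Hu (2026) | One warehouse, many retailers | Random | All policies | 5/2 |
| Theorem 2, Assumptions 1–2 | Acyclic | Bounded | All safe policies | 2.92 |

The rows concern different cost models, so their constants are not directly comparable. Our schedules borrow the use of powers of two from Roundy. The estimate behind $C$ is the classical one for summing dyadic components of a Hölder function (see Ciesielski 1960). The new ingredients are the schedule identity and the route-dependent demand that matches its cost term by term.

## 6. Practical Considerations

### 6.1. Computing the Policy

There is no need to enumerate paths. Let $\Phi_j(r)$ be the sum of $\phi_Pe_{\ell(P)}$ over $P\in\mathcal P_j$ with $r_P=r$. At a demand node, the only nonzero value is $\Phi_\ell(T_\ell-d_\ell)=e_\ell$. Elsewhere,
$$\Phi_j(r)=\sum_m\phi_{jm}\Phi_m(r-T_j).$$
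Each bundle (8) is a difference of two prefix sums of $\Phi_j$. All safety stocks therefore take $O\big((|E|+n\log 2M)\,|L|M\big)$ arithmetic operations and $O(nM\log 2M)$ evaluations of $\sigma$. The schedule of stage $j$ is $\sum_r\Phi_j(r)\pi_r(w)$. Neither the stocks nor the schedules depend on the holding costs.

The explicit policy is designed for the worst case and can be wasteful on easy instances. In applications one would solve (6), which is never worse. It has $O(n|L|M^2)$ variables. It is an LP for additive bounds and a second-order cone program for covariance bounds. The number $F/\Gamma$ then serves as a lower bound against which any safe policy can be measured.

### 6.2. Shallow Networks

**Proposition 4.** *Suppose Assumption 1 holds, all $d_\ell=0$, and every path has at most $\delta$ stages. Then $\mathrm{SD}$ and the GSM optimum are both at most $\sqrt\delta\cdot\mathrm{OPT}$.*

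In this setting, a large loss from using single service times requires a deep network.

### 6.3. Other Managerial Considerations

Our policies require each stage to see demand by end product, whereas a GSM stage needs only its incoming orders. They also create more shipments, which are free in this model.

The safety factor keeps its usual meaning. Suppose demand is i.i.d. normal and $\sigma(b)=k\sqrt{b^\top\Sigma b}$. The inventory expression (11) in Appendix B is then normal. By the triangle inequality for standard deviations, its mean is at least $k$ times its standard deviation. Our lower bound, however, concerns safe policies only. It says nothing about models that trade backorders against stock.

## 7. Conclusion

Under Assumptions 1 and 2, the minimum holding cost of guaranteed service is determined within a factor of 2.92 by formula (9), on every acyclic network. The policy attaining that formula needs no tree decomposition and no optimization. The requirement that each order travel in one piece, by contrast, makes the problem NP-hard and can raise its cost by an unbounded factor.

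Several questions remain. The best constant for fixed schedules lies between 2.48 and 2.92. We do not obtain a universal constant when demand is both pooled and arbitrarily variable. Finally, we have not measured the savings from split deliveries on industrial data.

## Appendix A. Proof of Theorem 1

**Part (a).** Let $Y_j(t)=A_j\cdot D(t)$. Then $Y_j=\sum_m\phi_{jm}Y_m$ for $j\notin L$, and $Y_j=D_j$ for $j\in L$. Writing $x=k'+T_j-k\ge0$, set
$$U_j(t)=\beta_j+\sum_{k,k'}r^j_{kk'}Y_j(t-k'),\qquad B_j=\sum_{k,k'}r^j_{kk'}\big(x\,A_j\cdot\mu+\sigma(A_j)\sqrt x\big).$$
Choose $\beta_j=B_j+\sum_m\phi_{jm}\beta_m$, working upstream from the demand nodes. By (2) and the marginal constraints,
$$I_j(t)=\Big[B_j-\sum_{k,k'}r^j_{kk'}\big(Y_j(t-k)-Y_j(t-k-x)\big)\Big]+R_j(t),$$
where the waiting stock is
$$R_j(t)=\begin{cases}\sum_m\phi_{jm}\sum_{k,k'}q^{jm}_{kk'}\big(Y_m(t-k)-Y_m(t-k')\big),&j\notin L,\\ \sum_{k,k'}r^j_{kk'}\big(Y_j(t-k)-Y_j(t-d_j)\big),&j\in L.\end{cases}$$
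Demand is nondecreasing, $k\le k'$ on arcs, and $k\le d_j$ at demand nodes. Thus $R_j\ge0$, and $R_j=0$ under the stated support conditions.

The bracket is the safety stock, and it is nonnegative by (1). On a centered path, the time average of $X(t-k)-X(t-k-x)$ tends to zero, because its sum over $t\le H$ telescopes to $x$ terms of size $o(H)$. The bracket therefore has average $\sum r^j_{kk'}\sigma(A_j)\sqrt x$, as required.

**Part (b).** Take hubs numbered $0,\dots,g^2$. Hub 0 has processing time $g$, and the other hubs have processing time 0. Between hubs $i-1$ and $i$, place a *link* of $g$ parallel stages. One of them is *slow*, with processing time 1, and the others have processing time 0. The last hub is the demand node, with $d=0$, $\mu=1$, and $\sigma(b)=b$. All multipliers equal 1. The network is series-parallel and has treewidth two.

Give hub $i$ holding cost $g^{i-g^2}$, and give each link stage the holding cost of its supplier. Assumptions 1 and 2 hold. The coefficient $h_j\sigma(A_j)$ equals 1 at hubs and $1/g$ at link stages.

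Consider a GSM solution and its nonnegative integers $x_j=SI_j+T_j-S_j$. Along any path $P$ to the demand node, the constraints give $\sum_{j\in P}x_j\ge T(P)$. If at least $g^2/2$ slow stages have $x_j\ge1$, the cost is at least $g/2$.

Otherwise, choose in each link a stage with the smallest $x_j$, taking the slow stage whenever its value is zero. The resulting path $P$ has $T(P)\ge g^2/2$. Each link costs at least $\sqrt{x_j}$ for its chosen stage $j$. The total cost is thus at least
$$\sum_{j\in P}\sqrt{x_j}\ge\sqrt{T(P)}\ge g/2.$$

For the LP solution, set $SI=0$ at hub 0 and $S=0$ at the last hub. Make every other service time uniform on $\{0,\dots,g-1\}$. Use $S_i=SI_j$ on all arcs, $S=(SI+1)\bmod g$ at slow stages, and $S=SI$ at all other interior stages.

The first and last hubs each cost at most $\sqrt g$. Each of the $g^2$ slow stages has $x=g$ with weight $1/g$ and $x=0$ otherwise, so it costs $g^{-3/2}$. The remaining stages cost nothing. The total is at most $3\sqrt g$, and there is no waiting stock. ∎

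## Appendix B. Proofs of Proposition 1 and Theorem 2(a)

**Proof of Proposition 1.** Use the policy (5) with
$$\beta_j=\sum_m\phi_{jm}\beta_m+\sum_{u,s}\big(s\,z_{jus}\cdot\mu+\sqrt s\,\sigma(z_{jus})\big).$$
It is nonanticipating, and it is nondecreasing because $a_{ju}\ge0$. Substituting the constraint of (6) into (2) gives
$$I_j(t)=\sum_{u,s}\Big[\sqrt s\,\sigma(z_{jus})-z_{jus}\cdot\big(X(t-u)-X(t-u-s)\big)\Big].\tag{11}$$
Each term is nonnegative by (1). On a centered path, the terms in $X$ average to zero, as in Appendix A. ∎

**Lemma 1.** *For every integer $r\le N$,*
$$\pi_{r-1}(w)-w\,\pi_r(w)=\sum_{s\in\mathcal S}c_s\,\mathbf 1\{1\le r\le s\}\,(1-w^s).$$

*Proof.* For $r\le0$ both sides vanish. For the other cases, note that $\sum_{s\ge\theta}c_s=1/\theta$ for every $\theta\in\mathcal S$.

For $r=1$, we have $\pi_0=1=\sum_sc_s$ and $\pi_1=\sum_sc_sw^{s-1}$, which gives the claim.

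For $r\ge2$, both $\pi_{r-1}$ and $w\pi_r$ are sums of terms $c_sw^u$ with $s\le r-1+u<2s$. The first sum has $0\le u<s$ and the second has $1\le u\le s$. Only $u=0$ and $u=s$ survive the subtraction.

Let $\theta$ be the least element of $\mathcal S$ with $\theta\ge r$. The term $u=0$ occurs only for $s=\theta/2$, and it contributes $c_{\theta/2}=1/\theta=\sum_{s\ge r}c_s$. The term $u=s$ occurs exactly when $s\ge r$, and it contributes $-c_sw^s$. ∎

**Proof of Theorem 2(a).** Set $a_j(w)=\sum_{P\in\mathcal P_j}\phi_P\pi_{r_P}(w)e_{\ell(P)}$. Its coefficients are nonnegative and its degree is at most $2M$. For every stage, including demand nodes,
$$o_j(w)=\sum_{P\in\mathcal P_j}\phi_P\,\pi_{r_P-T_j}(w)\,e_{\ell(P)}.$$
With $\rho=r_P-T_j$, Lemma 1 gives
$$\begin{aligned}\pi_\rho-w^{T_j}\pi_{\rho+T_j}&=\sum_{u=0}^{T_j-1}w^u\big(\pi_{\rho+u}-w\pi_{\rho+u+1}\big)\\&=\sum_{u=0}^{T_j-1}\sum_{s\in\mathcal S}c_s\,\mathbf 1\{0\le\rho+u<s\}\,(w^u-w^{u+s}).\end{aligned}$$
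Summing over $P$ shows that $z_{jus}=c_sb_{jus}$, with all other $z$ equal to zero, is feasible for (6). By (11) and the homogeneity of $\sigma$, stage $j$ holds average stock $F_j$. This proves (a), and together with Proposition 1 it gives $\mathrm{OPT}\le\mathrm{SD}\le F$. ∎

## Appendix C. Proof of Theorem 2(b) and (c)

Part (c) with $\lambda=0$ gives $\mathrm{OPT}\ge F/\Gamma$, which completes (b). We prove (c) in four steps.

### Step 1: Lower bounds from route-dependent demand

A *scenario family* assigns to each directed path $Q$ a function $X^Q$ such that:

1. $\mu t+X^Q(t)$ is admissible;
2. if $Q'$ extends $Q$ downstream, then $X^{Q'}(t)=X^Q(t)$ for all $t\le T(Q)$.

Its *value* is
$$W=\sum_iv_i\sum_{P\in\mathcal P_i}\phi_P\,X^P_{\ell(P)}(r_P).$$

**Lemma 2.** *Under Assumption 1, every safe policy $U$ and every path $D$ as in Theorem 2(c) satisfy $J(U,D)\ge(1-\lambda)W$.*

*Proof.* Fix a stage $i$ and a time $t\ge1$. For a path $Q$ starting at $i$, define
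$$D^Q(t')=D(t')+(1-\lambda)X^Q(t'-t).$$
This is a convex combination of the admissible paths $\mu t'+X(t')$ and $\mu t'+X^Q(t'-t)$, so it is admissible.

If $Q$ ends at $j$, let $Z_Q$ be the value of $U_j(t+T(Q)-T_j)$ under demand $D^Q$. Write $Qm$ for $Q$ followed by a successor $m$. The demands $D^Q$ and $D^{Qm}$ agree through time $t+T(Q)$. Hence $U_m(t+T(Q))$ under $D^Q$ equals $Z_{Qm}$. The condition $I_j(t+T(Q))\ge0$ under $D^Q$ now reads
$$Z_Q\ge\sum_m\phi_{jm}Z_{Qm}\quad(j\notin L),\qquad Z_Q\ge D^Q_j(t+r_Q)\quad(j\in L).$$
For the one-node path $Q=(i)$, the demand $D^Q$ agrees with $D$ through time $t$, so $Z_Q$ is $U_i(t)$ under $D$. Iterating the inequalities yields, under $D$,
$$U_i(t)-\sum_{P\in\mathcal P_i}\phi_PD_{\ell(P)}(t+r_P)\ \ge\ (1-\lambda)\sum_{P\in\mathcal P_i}\phi_PX^P_{\ell(P)}(r_P).\tag{12}$$
Iterating the equalities (2) under $D$ gives
$$U_i(t)-\sum_{P\in\mathcal P_i}\phi_PD_{\ell(P)}(t+r_P)=\sum_j\sum_{Q:\,i\to j}\phi_Q\,I_j(t+T(Q)).\tag{13}$$
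Combine (12) and (13), multiply by $v_i\ge0$, and sum over $i$ and $t=1,\dots,H$. Inventories are nonnegative and $0\le T(Q)\le M$. By (3),
$$\sum_{t=1}^{H+M}\sum_jh_jI_j(t)\ge H(1-\lambda)W.$$
Divide by $H+M$ and let $H\to\infty$. ∎

### Step 2: A dyadic estimate

**Lemma 3.** *For $0<\alpha<1$ and $\tau\ge1$, let $\eta_\alpha(\tau)=\sum_{s\in\mathcal S}c_ss^\alpha\min(\tau,s)$. Then $\eta_\alpha(\tau)\le C_\alpha\tau^\alpha$. For $\eta=\eta_{1/2}$, we have $\eta(\tau)\le C\sqrt\tau$ and $\eta(1)\le1+1/\sqrt2$.*

*Proof.* Since $c_N=\sum_{2^i\ge N}2^{-i-1}$ and $s^\alpha\min(\tau,s)$ increases in $s$,
$$\eta_\alpha(\tau)\le\frac12\sum_{i\ge0}2^{i(\alpha-1)}\min(\tau,2^i).$$
For $\alpha=1/2$ and $\tau=1$, the right side is $1+1/\sqrt2$.

In general, let $\theta$ be the power of two with $\theta\le\tau<2\theta$. Splitting the sum after $2^i=\theta$ bounds it by
$$\frac12\Big(\frac{\theta^\alpha}{1-2^{-\alpha}}+\frac{\tau\,\theta^{\alpha-1}}{2^{1-\alpha}-1}\Big).$$
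This affine function of $\tau$ equals $C_\alpha\tau^\alpha$ at $\tau=\theta$ and at $\tau=2\theta$. By concavity, it is at most $C_\alpha\tau^\alpha$ in between. Finally, $C_{1/2}=3/2+\sqrt2$. ∎

### Step 3: Constructing the scenarios

For each bundle $b\ge0$ there is a *supporting vector* $y\ge0$ with
$$y\cdot b=\sigma(b),\qquad y\cdot b'\le\sigma(b')\quad\text{for all }b'\ge0.\tag{14}$$
Indeed, $b'\mapsto\sigma((b')^+)$ is sublinear on $\mathbb R^L$, because $\sigma$ is sublinear and nondecreasing. Any subgradient at $b$ satisfies (14), and testing it against $-e_\ell$ shows that it is nonnegative. Let $y_{jus}$ be a supporting vector for $b_{jus}$.

Fix a path $Q$. Assign the periods $p=1,\dots,T(Q)$ to its stages in order, giving $T_j$ consecutive periods to stage $j$. Let $j(p)$ be the stage that receives $p$, and let $u(p)$ be the number of that stage's periods after $p$. With $\Gamma$ given by (10), define
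$$X^Q(t)=\frac1\Gamma\sum_{p=1}^{T(Q)}\sum_{s\in\mathcal S}c_s\sqrt s\;y_{j(p),u(p),s}\;\mathbf 1\{p\le t<p+s\}.\tag{15}$$

*Consistency.* The function vanishes for $t\le0$. Extending $Q$ only adds terms with $p>T(Q)$, and these vanish for $t\le T(Q)$.

*Demand bound.* Fix $b\ge0$, $t$, and $\tau\ge1$. An indicator in (15) is larger at $t$ than at $t-\tau$ only if $t-\min(\tau,s)<p\le t$. All other terms contribute at most zero to $b\cdot(X^Q(t)-X^Q(t-\tau))$, since $b\cdot y\ge0$. By (14) and Lemma 3,
$$b\cdot\big(X^Q(t)-X^Q(t-\tau)\big)\le\frac{\eta(\tau)}\Gamma\,\sigma(b)\le\sigma(b)\sqrt\tau.$$

*Nonnegative demand.* From $t-1$ to $t$, at most one indicator switches off for each $s$, namely the one with $p=t-s$. Coordinate $\ell$ of any supporting vector is at most $\sigma_\ell$. So $X^Q_\ell$ falls by at most $\eta(1)\sigma_\ell/\Gamma$, which is at most $\mu_\ell$ by Lemma 3 and (10).

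Thus (15) is a scenario family.

### Step 4: Evaluating the scenarios

Fix $i$. The pairs $(P,p)$ with $P\in\mathcal P_i$ and $1\le p\le T(P)$ correspond bijectively to choices of a stage $j=j(p)$, a path $Q$ from $i$ to $j$, a path $P'\in\mathcal P_j$, and an integer $u=u(p)\in[0,T_j)$. Under this correspondence,
$$\phi_P=\phi_Q\phi_{P'},\qquad p=T(Q)-u,\qquad r_P-p=r_{P'}-T_j+u.$$
The indicator in (15) at $t=r_P$ is therefore exactly the condition on $P'$ in (8). Hence
$$\sum_{P\in\mathcal P_i}\phi_PX^P_{\ell(P)}(r_P)=\frac1\Gamma\sum_jA_{ij}\sum_{u,s}c_s\sqrt s\;y_{jus}\cdot b_{jus}=\frac1\Gamma\sum_jA_{ij}F_j.\tag{16}$$
By (3), the value of the family is $F/\Gamma$. Lemma 2 proves (c) with $\Gamma$ as in (10).

It remains to obtain the factor $C$ for additive $\sigma$, whatever the means. Here we may take every supporting vector to be $(\sigma_\ell)_{\ell\in L}$. For each $s$, exactly $\min(r_P^+,s)$ indicators in (15) are on at $t=r_P$. With $\eta(0)=0$, equations (16) and (3) give
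$$F=\sum_iv_i\sum_{P\in\mathcal P_i}\phi_P\,\sigma_{\ell(P)}\,\eta(r_P^+)\le C\sum_iv_i\sum_{P\in\mathcal P_i}\phi_P\,\sigma_{\ell(P)}\sqrt{r_P^+}.$$
The last double sum is the value of the family $X^Q_\ell(t)=\sigma_\ell\sqrt{t^+}$. This family is admissible because $\sqrt{t^+}$ is nondecreasing and rises by at most $\sqrt\tau$ over $\tau$ periods. Lemma 2 completes the proof. ∎

## Appendix D. Proofs of Propositions 2–4

**Proof of Proposition 2.** Take the line $n\to n-1\to\dots\to1$ with unit processing times and multipliers. Let $d=0$, $\mu=1$, $\sigma(b)=b$, and $h_j=j^{-1/2}$. Both assumptions hold.

To bound OPT, use an echelon base-stock policy (Clark and Scarf 1960; see Graves and Willems 2000 for bounded demand):
$$U_j(t)=\min_{j\le m\le n}\{D(t+j-m)+m+\sqrt m\}.$$
For $j\ge2$ we have $U_{j-1}(t)\le U_j(t-1)$, and (1) gives $U_1(t-1)\ge D(t)$. So the policy is safe. Taking $m=j$ shows that
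$$U_j(t)-D(t+j)\le\sqrt j+X(t)-X(t+j).$$
Substitute this into (13), weight by $v_j$, and average over time on a centered path. This gives
$$\mathrm{OPT}\le\sum_jv_j\sqrt j=\sum_{j=1}^n\frac{\sqrt j-\sqrt{j-1}}{\sqrt j}=\tfrac12\ln n+O(1).$$

Now take a safe fixed-schedule policy. Let $\xi_j$ be a random variable equal to $j+1+u$ with probability $a_{ju}$, and let $\xi_0=1$. On the mean path $X=0$, stage $j$ holds a constant stock $\bar I_j$. On any path,
$$I_j(t)=\bar I_j+\mathbb E\,X(t+j-\xi_j)-\mathbb E\,X(t+j-\xi_{j-1}).$$
Fix $j$, and take $t$ large enough that both variables lie in $[j,t+j]$. Define
$$X(t')=\frac\kappa2\sqrt j\,\ln\frac{t+j}{t+j-t'}\qquad(0\le t'\le t),$$
and keep $X$ constant on either side of this range. The function is nondecreasing. It satisfies (1), because for $x'>x\ge j$ the definition of $\kappa$ gives
$$\frac\kappa2\sqrt j\,\ln\frac{x'}x\le\sqrt{\frac{j\,(x'-x)}x}\le\sqrt{x'-x}.$$
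Safety on this path implies $h_j\bar I_j\ge\frac\kappa2\big(\mathbb E\ln\xi_j-\mathbb E\ln\xi_{j-1}\big)$. Summing over $j$, the policy costs at least $\frac\kappa2\,\mathbb E\ln\xi_n\ge\frac\kappa2\ln(n+1)$. Let $n\to\infty$. ∎

**Proof of Proposition 3.** Appendix B applies in both cases, because it uses neither the monotonicity of $\sigma$ nor the particular exponent. So does Lemma 2.

(a) Take subgradients of the seminorm as supporting vectors. They satisfy $y\cdot b=\sigma(b)$ and $|y\cdot b'|\le\sigma(b')$. Use (15) with $2C$ in place of $\Gamma$. Over $\tau$ periods, for each $s$, at most $\min(\tau,s)$ indicators go from 0 to 1 and at most as many go from 1 to 0. The increment of $b'\cdot X^Q$ therefore has absolute value at most $\eta(\tau)\sigma(b')/C$. This gives (1). With $\tau=1$, it bounds the one-period decrease of $X^Q_\ell$ by $(2-\sqrt2)\sigma_\ell\le\mu_\ell$. The calculation (16) gives value $F/(2C)$.

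(b) Use (15) with $s^\alpha$ in place of $\sqrt s$ and $C_\alpha$ in place of $\Gamma$. Lemma 3 gives the demand bound. The one-period decrease of $X^Q_\ell$ is at most $\eta_\alpha(1)\sigma_\ell/C_\alpha\le\sigma_\ell\le\mu_\ell$. The calculation (16) gives value $F/C_\alpha$. ∎

**Proof of Proposition 4.** Setting all service times to zero is feasible for the GSM and costs $F^0=\sum_jh_j\sigma(A_j)\sqrt{T_j}$. The same cost is attained in (6) by $a_j(w)=A_j$, with $z_{j,0,T_j}=A_j$ whenever $T_j\ge1$.

Let $y_j$ be a supporting vector for $A_j$. Along a path $Q$, let $X^Q$ increase by $y_j/\sqrt{\delta T_j}$ in each period assigned to stage $j$, and keep it constant otherwise. Suppose an interval of length $\tau$ contains $\tau_j$ periods of stage $j$. Summing over the stages with $\tau_j>0$ and using the Cauchy–Schwarz inequality,
$$\sum_j\frac{\tau_j}{\sqrt{\delta T_j}}\le\sum_j\sqrt{\frac{\tau_j}\delta}\le\sqrt\tau.$$
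So this is a scenario family. Since $r_P=T(P)$, splitting paths as in Step 4 shows that its value is $F^0/\sqrt\delta$. Lemma 2 gives $F^0\le\sqrt\delta\cdot\mathrm{OPT}$. ∎
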